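# A solvability criterion for the Dirichlet problem for degenerate multidimensional elliptic-parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem in a cylinder with a $C^2$ base for an equation that is elliptic for $t>0$, parabolic for $t<0$, and may degenerate at any rate at $t=0$. The lower-order coefficients are continuous and Lipschitz in $x$, the parabolic drift is $C^{1,\lambda}$ in $x$, and the zero-order coefficient of the elliptic part is nonpositive. We prove that the problem is classically solvable for all continuous data if and only if an explicit integral diverges at every point where the plane $t=0$ meets the lateral surface. When this fails, we determine all data for which a solution exists. In every case there is exactly one bounded solution that is continuous away from these points. The result corrects and extends a theorem of Aldashev.

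**Keywords.** Degenerate elliptic-parabolic equation, Dirichlet problem, solvability criterion, irregular boundary point, Kolmogorov–Petrovskii test.

## 1 Introduction

The first boundary value problem for elliptic-parabolic equations goes back to Fichera; see [1]. Its probabilistic theory was developed by Stroock and Varadhan [2]. Aldashev [3]–[5] studied equations that change type across a section of a circular cylinder. The theorem of [5] asserts unique classical solvability of Problem 1 below for every rate of degeneration, when the base is a ball, the data have more than $3m/2$ derivatives in $L_2$, and both zero-order coefficients are nonpositive.

That assertion needs a further hypothesis: Section 2 gives a counterexample with polynomial coefficients and data. We find the necessary and sufficient hypothesis. At the same time we allow any $C^2$ base and any continuous data, and we drop the sign condition in the parabolic part.

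The closest classical result is the test of Petrovskii [6], Kolmogorov and Erdős [7]; see [8] for a multidimensional version. For a constant drift, the parabolic part reduces to the heat equation in a moving domain, and (8) below is Petrovskii's integral. In its usual form this test assumes monotonicity properties of the boundary. Here the degeneration need not be monotone, and the drift is variable and may be tangent to the boundary. The Wiener-type conditions of [9], [10] concern uniformly parabolic operators and are expressed through capacities. For certain hypoelliptic diffusions, regular points are studied by small-time expansions in [11], [12], and discontinuous solutions with smooth data are exhibited in [12]. Our coefficients are only continuous in $t$, and the degeneration may be of infinite order.

## 2 Statement of the problem and result

Let $D\subset\mathbb R^m$, $m\ge1$, be a bounded domain with $C^2$ boundary and inner unit normal $\nu$. For $\beta<0<\alpha$ put
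$$\Omega=D\times(\beta,\alpha),\qquad \Omega_\alpha=D\times(0,\alpha),\qquad \Omega_\beta=D\times(\beta,0),$$
$$S=D\times\{0\},\qquad \Sigma=\partial D\times\{0\},\qquad \Gamma_\beta=\partial D\times(\beta,0),\qquad T=|\beta|.$$
We consider the equation of [5]:
$$\begin{aligned}
L_2u&\equiv p(t)\Delta_xu+u_{tt}+a(x,t)\cdot\nabla_xu+b(x,t)u_t+c(x,t)u=0,&&t>0,\\
L_1u&\equiv g(t)\Delta_xu-u_t+d(x,t)\cdot\nabla_xu+e(x,t)u=0,&&t<0.
\end{aligned}\tag{1}$$
Here $p\in C[0,\alpha]$ and $g\in C[\beta,0]$ are positive for $t\ne0$. Let $f\in C(\partial\Omega)$.

**Problem 1 (Dirichlet).** Find a solution $u\in C(\overline\Omega)\cap C^2(\Omega_\alpha)\cap C^{2,1}_{x,t}(\Omega_\beta)$ of (1) such that
$$u=f\quad\text{on }\partial\Omega.\tag{2}$$

**Problem 2.** Find a bounded solution $u\in C(\overline\Omega\setminus\Sigma)\cap C^2(\Omega_\alpha)\cap C^{2,1}_{x,t}(\Omega_\beta)$ of (1) that satisfies (2) outside $\Sigma$.

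In [5] the class in $\Omega_\beta$ is written as $C^2$. We use $C^{2,1}_{x,t}$ because, for merely continuous $g$, even the separated solutions of $u_t=g\Delta_xu$ need not have a derivative $u_{tt}$.

We shall use two groups of known facts.

**Lemma 1** ([13, Theorems 9.1, 9.11, 9.30], [14, Ch. VII]). *Let $q>m+2$. Consider a uniformly elliptic operator with coefficients continuous in $\overline\Omega_\alpha$ and nonpositive zero-order coefficient. Its Dirichlet problem with continuous data has a unique solution in $W^2_{q,\rm loc}(\Omega_\alpha)\cap C(\overline\Omega_\alpha)$. The comparison principle and interior $W^2_q$ estimates hold in this class. The same is true, with $W^{2,1}_q$ and without the sign condition, for the first boundary value problem for a uniformly parabolic operator with coefficients continuous in $\overline D\times[t_1,t_2]$.*

**Lemma 2.** (a) (Slepian; see [15].) *For a Gaussian pair with standard normal components, $\mathbf P(\xi>x,\ \xi'>x')$ is nondecreasing in the correlation.*

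(b) (Sudakov–Fernique and Borell; see [15].) *Let $\eta$ be a continuous centred Gaussian process on $[0,r_1]$, $r_1\le1$, with $\eta(0)=0$ and $\mathbf E(\eta(r)-\eta(r'))^2\le K|r-r'|$. Then $\mathbf E\exp(2\max\eta)\le C(K)$.*

(c) (Kochen–Stone [16].) *If $\sum\mathbf P(A_k)=\infty$, then infinitely many $A_k$ occur with probability at least*
$$\limsup_{n\to\infty}\Big(\sum_{k\le n}\mathbf P(A_k)\Big)^2\Big/\sum_{j,k\le n}\mathbf P(A_j\cap A_k).$$

**Assumptions.** The coefficients $a,b,c,d,e$ are bounded, continuous up to the ends of their time intervals, and Lipschitz in $x$ uniformly in $t$. The matrix $\partial_xd$ is continuous, and Hölder continuous in $x$ with exponent $\lambda\in(0,1]$ uniformly in $t$. We regard the coefficients as given with these properties for all $x\in\mathbb R^m$. Finally, $c\le0$ in $\Omega_\alpha$.

The coefficients in [5] belong to $W_2^{m+1}$ with $m\ge2$. They satisfy these assumptions by the Sobolev extension and embedding theorems.

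Fix $\rho\in C^2(\mathbb R^m)$ with bounded derivatives, positive in $D$, negative outside $\overline D$, and equal to the signed distance near $\partial D$. For $y\in\partial D$ define a curve $\gamma=\gamma_y$ and a matrix $J=J_y$ by
$$\gamma'(s)=d(\gamma(s),-s),\quad\gamma(0)=y;\qquad J'(s)=\partial_xd(\gamma(s),-s)J(s),\quad J(0)=\mathrm{Id}.\tag{3}$$
Choose $0<s_0<\min(1,T)$ so small that, for all $y$ and $s\le s_0$, we have $|\nabla\rho(\gamma(s))|=1$ and the eigenvalues of $(J^\top J)^{-1}$ lie in $[3/4,3/2]$. For $0<s\le s_0$ put
$$G(s)=\int_0^sg(-r)\,dr,\qquad V_y(s)=2\int_0^sg(-r)\,\big|(J(s)J(r)^{-1})^\top\nabla\rho(\gamma(s))\big|^2dr.$$
Thus $V_y(s)=2G(s)(1+O(s))$. Define
$$z_y(s)=\frac{\rho(\gamma_y(s))}{\sqrt{V_y(s)}},\qquad Z_y(s)=\min_{s\le r\le s_0}\ \max\{1,z_y(r)\}\sqrt{\frac{G(r)}{G(s)}},\tag{4}$$
$$I(y)=\int_0^{s_0}Z_y(s)\exp\Big(-\frac{Z_y(s)^2}{2}\Big)\frac{g(-s)}{G(s)}\,ds.\tag{5}$$

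**Theorem.** *Under the above assumptions the following statements hold.*

1. *For every $f\in C(\partial\Omega)$, Problem 2 has exactly one solution, and*
$$\sup|u|\le\exp\big(T\sup e_+(x,t)\big)\max|f|.\tag{6}$$
2. *If $I(y)=\infty$, then $u$ tends to $f(y,0)$ at $(y,0)$. If $I(y)<\infty$, there is a finite positive measure $\omega_y\ne0$ on $\partial\Omega\cap\{t<0\}$, independent of $f$, such that the lower and upper limits of $u$ at $(y,0)$ are the smaller and the larger of the numbers $f(y,0)$ and $\int f\,d\omega_y$.*
3. *Problem 1 has at most one solution. It has one if and only if*
$$f(y,0)=\int f\,d\omega_y\quad\text{whenever }I(y)<\infty.\tag{7}$$
*These conditions are linearly independent.*
4. *Problem 1 is solvable for all continuous $f$ if and only if $I(y)=\infty$ for all $y\in\partial D$. This is also equivalent to solvability for the single function $f(x,t)=t$.*

By assertion 2 with $f=t$, the divergence of $I(y)$ does not depend on the choice of $s_0$, of $\rho$, or of the coefficients outside the cylinder.

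**Corollary 1.** *Suppose in addition that $d$ is Hölder continuous in $t$, uniformly in $x$, and let $\mu=\max_{\partial D}d(y,0)\cdot\nu(y)$. If $\mu<0$, Problem 1 is solvable for all continuous data. If $\mu>0$, this holds if and only if*
$$\int_0^{s_0}\Big(1+\frac{s}{\sqrt{G(s)}}\Big)\exp\Big(-\frac{\mu^2s^2}{4G(s)}\Big)\frac{g(-s)}{G(s)}\,ds=\infty.\tag{8}$$
*For $\mu>0$ and $g=|t|^k$, condition (8) means $k\le1$. For $\mu>0$ and $g=\varkappa|t|/\ln\ln(1/|t|)$ near $0$, it means $\mu^2\le2\varkappa$.*

**Corollary 2.** *For fixed lower-order coefficients, Problem 1 is solvable for all admissible $g$ and all continuous data if and only if, for every $y\in\partial D$, there are arbitrarily small $s>0$ with $\gamma_y(s)\notin D$. This holds, in particular, if $d\cdot\nu\le0$ on $\Gamma_\beta$.*

**Example.** The failure of the assertion in [5] can be checked directly. Let $D$ be the unit ball, and take
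$$T=\frac1{16m},\qquad L_1u=t^2\Delta_xu-u_t-x\cdot\nabla_xu,\qquad L_2u=\Delta_xu+u_{tt},\qquad f=t/\beta.$$
Fix $|y|=1$ and put $s=-t$, $v=s^{-2}|x-\mathrm e^{-s}y|^2$. Then $L_1v=2m-2v-2v/s\le2m$, and $v\ge1/4$ on $\Gamma_\beta$. Hence $\frac14-v-2m(T-s)$ is a subsolution that does not exceed $f$ on $\Gamma_\beta$ or on the lower base. By comparison, any solution satisfies $u(\mathrm e^{-s}y,-s)\ge1/8$ for $0<s<T$. Since $f(y,0)=0$, no solution is continuous in $\overline\Omega$.

## 3 Solvability of Problems 1 and 2

Let $\Psi(x)$ be the probability that a standard normal variable exceeds $x$. Let $F(x)=x\mathrm e^{-x^2/2}$, which decreases on $[1,\infty)$. For $x\ge1$ and $h\ge0$,
$$\Psi(x)\asymp x^{-2}F(x),\qquad\Psi(x+h)\le\mathrm e^{-xh-h^2/2}\Psi(x),\qquad\Psi(x-h)\le\mathrm e^{2xh}\Psi(x).\tag{9}$$
The last inequality follows from the concavity of $\ln\Psi$ and the bound $-\Psi'(x)/\Psi(x)\le x+1/x$.

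We first prove an integral test for an arbitrary continuous boundary. The scheme, a local estimate of maxima together with a second moment argument, is classical [7], [17]. To avoid monotonicity assumptions, we choose the sampling points in order of the height of the boundary.

**Lemma 3.** *Let $s(\theta)$ be continuous, bounded and decreasing on $[0,\infty)$. Let $\xi(\theta)$ be a continuous centred Gaussian process of variance one such that*
$$\mathbf E\,\xi(\theta)\xi(\theta')\le\mathrm e^{-|\theta-\theta'|/4},\qquad\mathbf E(\xi(\theta)-\xi(\theta'))^2\le K\big(|\theta-\theta'|+|s(\theta)-s(\theta')|\big).\tag{10}$$
*For a continuous function $z$ on $[0,\infty)$ put*
$$\bar z=\max(1,z),\qquad Z(\theta)=\min_{0\le\theta'\le\theta}\bar z(\theta')\mathrm e^{(\theta-\theta')/2},\qquad I=\int_0^\infty F(Z(\theta))\,d\theta.$$
*If $I<\infty$, then almost surely $\xi(\theta)<z(\theta)-(1+\theta)^{-1}$ for all large $\theta$. If $I=\infty$, then with positive probability $\xi(\theta)>z(\theta)+(1+\theta)^{-1}$ for arbitrarily large $\theta$.*

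**Proof.** Suppose first that $\bar z(\theta_k)\le A$ along a sequence $\theta_k\to\infty$. Then $Z\le A\mathrm e^{1/2}$ on $[\theta_k,\theta_k+1]$, so $I=\infty$. By Fatou's lemma, $\xi(\theta_k)>A+1$ infinitely often with probability at least $\Psi(A+1)$. We may therefore assume that $z(\theta)\to\infty$.

*Step 1. Reduction to a series.* Inductively, let $\theta_k$ minimize $\bar z$ on the closed set $[0,\infty)\setminus(U_1\cup\dots\cup U_{k-1})$, and put
$$z_k=\bar z(\theta_k),\qquad U_k=\{\theta\ge0:|\theta-\theta_k|<z_k^{-2}\}.$$
Then $z_k$ is nondecreasing and
$$|\theta_j-\theta_k|\ge z_j^{-2}\ge z_k^{-2}\qquad(j<k).\tag{11}$$
Since the sublevel sets of $\bar z$ are compact, $z_k\to\infty$. Consequently every $\theta$ belongs to some $U_k$, and the first such $k$ satisfies $z_k\le\bar z(\theta)$. No $U_k$ contains the centre of another, so each point belongs to at most two of them.

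By (11), an interval of length $2(n+1)$ contains at most $Cn^3$ points $\theta_k$ with $n\le z_k<n+1$. In particular,
$$\sum_{k:\ \theta_k\le z_k}\mathrm e^{2z_k}\Psi(z_k)<\infty.\tag{12}$$

We claim that $I\asymp\sum\Psi(z_k)$. The intervals $[\theta_k,\theta_k+z_k^{-2})$ are disjoint. On each of them $Z^2\le z_k^2\exp(z_k^{-2})\le z_k^2+2$, so $F(Z)\ge\mathrm e^{-1}F(z_k)$. This gives the lower bound for $I$.

For the upper bound, take a minimizing $\theta'$ in the definition of $Z(\theta)$ and the first $U_k$ containing it. Then $\theta>\theta_k-z_k^{-2}$ and $Z(\theta)\ge z_k\exp\big(\frac12(\theta-\theta_k-z_k^{-2})_+\big)$. Hence
$$I\le\sum_k\Big(2z_k^{-2}F(z_k)+2\int_{z_k}^\infty\mathrm e^{-x^2/2}dx\Big)\le C\sum_k\Psi(z_k).$$

*Step 2. The convergent case.* Let $\Delta_k$ be the oscillation of $s(\theta)$ on $U_k$. The bounded overlap gives $\sum\Delta_k<\infty$. Divide $\overline U_k$ into at most $3+z_k^2\Delta_k$ intervals, on each of which $\theta-s(\theta)$ increases by at most $z_k^{-2}$.

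On such an interval, with left end $\theta_*$, write
$$\xi(\theta)=R(\theta)\xi(\theta_*)+\eta(\theta)/z_k,\qquad R(\theta)=\mathbf E\,\xi(\theta)\xi(\theta_*).$$
The process $\eta$ is independent of $\xi(\theta_*)$, and the increments of $\eta/z_k$ are orthogonal projections of those of $\xi$. By (10), Lemma 2(b) applies to $\eta$ in the parameter $z_k^2(\theta-s(\theta))$, shifted to start at zero.

Put $\varepsilon_k=1/\max(1,\theta_k)$. Since $\xi\le|\xi(\theta_*)|+\max\eta/z_k$, (9) gives, on this interval,
$$\mathbf P(\max\xi\ge z_k-\varepsilon_k)\le2\,\mathbf E\,\Psi\big(z_k-\varepsilon_k-\max\eta/z_k\big)\le C\mathrm e^{2\varepsilon_kz_k}\Psi(z_k).$$
Therefore
$$\sum_k\mathbf P\Big(\sup_{U_k}\xi\ge z_k-\varepsilon_k\Big)\le C\sum_k(3+z_k^2\Delta_k)\mathrm e^{2\varepsilon_kz_k}\Psi(z_k).$$
The terms containing $\Delta_k$ are summable because $x^2\mathrm e^{2x}\Psi(x)$ is bounded on $[1,\infty)$. The remaining terms are summable by (12) when $\theta_k\le z_k$. When $\theta_k>z_k$ they are summable by Step 1, since then $\varepsilon_kz_k\le1$.

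As $(1+\theta)^{-1}\le\varepsilon_k$ on $U_k$, the Borel–Cantelli lemma proves the first assertion.

*Step 3. The divergent case.* Keep only the indices with $\theta_k>z_k$. By (12), the series $\sum\Psi(z_k)$ still diverges. Put $x_k=z_k+1/z_k$ and $A_k=\{\xi(\theta_k)>x_k\}$. The numbers $x_k$ are nondecreasing, and $\mathbf P(A_k)\asymp\Psi(z_k)$ by (9). It suffices to show that infinitely many $A_k$ occur with positive probability.

Let $j<k$, $\delta=|\theta_j-\theta_k|$ and $R=\mathrm e^{-\delta/4}$. By Lemma 2(a), to bound $\mathbf P(A_j\cap A_k)$ from above we may assume that $\xi(\theta_k)=R\xi(\theta_j)+\sqrt{1-R^2}\,\xi'$, with $\xi'$ an independent standard normal variable.

Put $h=x_k-Rx_j$. Then $h\ge(1-R)x_k$ and $x_j+h\ge x_k$. On $A_j\cap A_k$, either $\xi(\theta_j)>x_j+h/2$ or $\sqrt{1-R^2}\,\xi'>h/2$. Thus, with an absolute constant $c_1>0$,
$$\mathbf P(A_k\mid A_j)\le\mathrm e^{-x_jh/2-h^2/8}+\mathrm e^{-h^2/(8(1-R^2))}\le2\mathrm e^{-(1-R)x_k^2/16}\le2\mathrm e^{-c_1\min(1,\delta)z_k^2}.\tag{13}$$
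Fix $j$ and divide the indices $k>j$ into three classes.

- Let $\delta\le1$. For $n\ge0$, consider the points with $2^nz_j^2\le z_k^2<2^{n+1}z_j^2$ on one side of $\theta_j$. Number them $i=0,1,\dots$ by their distance from $\theta_j$. By (11), the $i$-th point has $\delta\ge z_j^{-2}(1+i2^{-n-1})$, so $\delta z_k^2\ge2^n+i/2$. The sum of (13) over this class is therefore bounded independently of $j$.

- Let $1<\delta\le z_k$. By the count preceding (12), the sum of (13) over this class is at most $C\sum n^3\mathrm e^{-c_1n^2}$.

- Let $\delta>z_k$. Then $R\le\mathrm e^{-1/4}$ and $Rx_k^2\le C$. The joint density at $(v,v')$ is at most $C\exp\big(-\frac{v^2+v'^2}{2(1+R)}\big)$. Using $(1+R)^{-1/2}\ge1-R/2$ and (9), we obtain $\mathbf P(A_j\cap A_k)\le C\mathbf P(A_j)\mathbf P(A_k)$.

With $P_n=\sum_{k\le n}\mathbf P(A_k)$, it follows that $\sum_{j,k\le n}\mathbf P(A_j\cap A_k)\le C(P_n+P_n^2)$. Lemma 2(c) completes the proof. ∎

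Let $W$ be an $m$-dimensional Brownian motion with completed filtration $(\mathcal F_r)$, and put $N_r=\int_0^r\sqrt{2g(-v)}\,dW_v$. For $x\in\overline D$ and $0\le s\le r\le T$, define $X=X^{x,s}$ and $\tau=\tau^{x,s}$ by
$$X_r=x+\int_s^rd(X_v,-v)\,dv+N_r-N_s,\qquad\tau=T\wedge\inf\{r>s:X_r\notin D\}.\tag{14}$$

**Lemma 4.** *Let $y\in\partial D$ and $X=X^{y,0}$. If $I(y)=\infty$, then almost surely $X_s\notin\overline D$ for arbitrarily small $s>0$. If $I(y)<\infty$, then $\tau^{y,0}>0$ almost surely.*

**Proof.** The process $N_s$ is a Brownian motion evaluated at time $2G(s)$. By Gronwall's inequality, almost surely $Y_s=X_s-\gamma(s)=O(G(s)^{1/2-\varepsilon})$ for every $\varepsilon\in(0,1/2)$.

Put $M_s=\int_0^sJ(r)^{-1}dN_r$. The process $\widehat Y_s=J(s)M_s$ solves the linearized equation
$$\widehat Y_s=\int_0^s\partial_xd(\gamma(r),-r)\widehat Y_r\,dr+N_s.$$
Taylor's formula and Gronwall's inequality give $|Y_s-\widehat Y_s|\le C\max_{r\le s}|Y_r|^{1+\lambda}$. For small $\varepsilon$ this is $O(G(s)^{1/2+\kappa})$ with some $\kappa>0$.

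Set $\ell(s)=J(s)^\top\nabla\rho(\gamma(s))$, a Lipschitz function. The variance of $\ell(s)\cdot M_s$ is $V_y(s)$. Introduce
$$\theta=\ln\frac{G(s_0)}{G(s)},\qquad\xi(\theta)=-\frac{\ell(s)\cdot M_s}{\sqrt{V_y(s)}}.$$
Expanding $\rho$ at $\gamma(s)$, we obtain almost surely
$$\frac{\rho(X_s)}{\sqrt{V_y(s)}}=z_y(s)-\xi(\theta)+O(\mathrm e^{-\kappa\theta}).\tag{15}$$

We check (10). Let $s<s'$ correspond to $\theta>\theta'$, and put $q(r)=\mathbf E(\ell(s')\cdot M_r)^2$. By the choice of $s_0$, $(\ln q)'\ge\frac12(\ln G)'$. Since $M$ has independent increments, the Cauchy–Schwarz inequality gives
$$\mathbf E\,\xi(\theta)\xi(\theta')\le\big(q(s)/q(s')\big)^{1/2}\le\mathrm e^{-(\theta-\theta')/4}.$$
Moreover,
$$\mathbf E\big(\ell(s)\cdot M_s-\ell(s')\cdot M_{s'}\big)^2\le C\big((s'-s)^2G(s)+G(s')-G(s)\big)\le CV_y(s')\big(s'-s+\theta-\theta'\big).$$
The inequality $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|w\|$ in $L_2$ now yields the second part of (10).

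For $z(\theta)=z_y(s(\theta))$, the integral in Lemma 3 equals $I(y)$. Both assertions follow from that lemma and (15). In the divergent case, Blumenthal's zero-one law raises the positive probability to one. ∎

**The solution in $\Omega_\beta$.** Apply Lemma 1 in $D\times(\beta,-\varepsilon)$ for all small $\varepsilon>0$. This gives a strong solution $u\in C(\overline D\times[\beta,0))$ of $L_1u=0$ that equals $f$ on $\partial\Omega\cap\{t<0\}$.

The leading coefficient does not depend on $x$, and the others are Lipschitz in $x$. Hence $L_1$, applied to the difference quotients of $u$ in $x$, gives functions that are locally bounded uniformly in the step. The interior estimates imply $\nabla_xu\in W^{2,1}_{q,\rm loc}$. Thus the second derivatives in $x$ are continuous, and by the equation so is $u_t$.

Itô's formula gives, for $s>0$,
$$u(x,-s)=\mathbf E H^{x,s},\qquad H^{x,s}=f(X_\tau,-\tau)\exp\int_s^\tau e(X_r,-r)\,dr.\tag{16}$$
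We define $u$ on $S$ by the same formula with $s=0$. Then (6) holds in $\overline\Omega_\beta\setminus\Sigma$. For $I(y)<\infty$, define $\omega_y$ by
$$\int f\,d\omega_y=\mathbf EH^{y,0}.$$
By Lemma 4, this is a nonzero finite positive measure on $\partial\Omega\cap\{t<0\}$.

We now find the limits of $u$ at $t=0$. A process (14) started on $\partial D$ at a time $s\in(0,T)$ leaves $\overline D$ immediately, by the law of the iterated logarithm and $g(-s)>0$. By the strong Markov property, the same happens at time $\tau$ on the event $\{0<\tau<T\}$.

Let $(x_n,-s_n)\in\overline\Omega_\beta\setminus\Sigma$ tend to $(x,0)$. Write $X^n,\tau_n,H_n$ for the objects starting at $(x_n,s_n)$, and $X,\tau,H$ for those starting at $(x,0)$. Gronwall's inequality gives
$$\sup_{s_n\le r\le T}|X^n_r-X_r|\le C|x_n-X_{s_n}|\to0.$$
The immediate exit property, together with Lemma 4 when $\tau=0$, shows that $\limsup\tau_n\le\tau$ almost surely. If $r<\tau$ is a limit point of $\tau_n$, then $X_r\in\partial D$, which forces $r=0$ and $x\in\partial D$. There are three cases.

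(i) If $x\in D$, then $\tau_n\to\tau$ and $H_n\to H$. So $u$ is continuous at $(x,0)$.

(ii) If $x=y\in\partial D$ and $I(y)=\infty$, then $\tau_n\to0$. So $u(x_n,-s_n)\to f(y,0)$.

(iii) Let $x=y\in\partial D$ and $I(y)<\infty$. Then $\tau>0$, and the only possible limit points of $\tau_n$ are $0$ and $\tau$. With $\chi_n=\mathbf 1_{\{\tau_n>\tau/2\}}$ we have, almost surely and boundedly,
$$H_n-\chi_nH-(1-\chi_n)f(y,0)\to0.$$
Let $\chi$ be a weak $L_2$ limit of a subsequence of $\chi_n$. On $\{\tau>\delta\}$, $\delta>0$, we have $\chi_n=\mathbf 1_{\{\tau_n>\delta\}}$ for all large $n$. Hence $\chi\mathbf 1_{\{\tau>\delta\}}$ is $\mathcal F_\delta$-measurable. Letting $\delta\to0$, we see that $\chi$ is $\mathcal F_{0+}$-measurable, so it is a constant in $[0,1]$. Every limit value of $u$ at $(y,0)$ therefore lies between $f(y,0)$ and $\mathbf EH$.

The value $f(y,0)$ is approached along $\Gamma_\beta$. Also, by the Markov property,
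$$\mathbf E[H;\ \tau>s]=\mathbf E\Big[u(X_s,-s)\exp\int_0^se(X_r,-r)\,dr;\ \tau>s\Big].$$
Letting $s\to0$ shows that $\mathbf EH$ lies between the lower and upper limits of $u$ at $(y,0)$.

This proves assertion 2 for limits taken in $\overline\Omega_\beta\setminus\Sigma$. Case (iii) is an analogue of Frostman's classical description of limit values at an irregular point for the Laplace equation.

**The solution in $\Omega_\alpha$.** Let $\Phi$ equal $u(\cdot,0)$ on $S$ and $f$ on the rest of $\partial\Omega_\alpha$. It may be discontinuous on $\Sigma$, so we approximate it.

Extend $f(\cdot,0)$ from $\partial D$ to $\tilde f\in C(\overline D)$ with $|\tilde f|\le\max|f|$. Put $\rho_n=\min(1,n\rho)$. Let $\Phi_n=\rho_n\Phi+(1-\rho_n)\tilde f$ on $S$, and $\Phi_n=f$ elsewhere. Then $\Phi_n\in C(\partial\Omega_\alpha)$, and Lemma 1 gives solutions of
$$(L_2+n^{-1}\Delta_x)u_n=0\ \text{ in }\Omega_\alpha,\qquad u_n=\Phi_n\ \text{ on }\partial\Omega_\alpha.$$
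They satisfy (6), because $c\le0$.

By the interior estimates, a subsequence converges locally uniformly to a solution $u\in W^2_{q,\rm loc}(\Omega_\alpha)$ of $L_2u=0$. As before, difference quotients give $\nabla_xu\in W^2_{q,\rm loc}\subset C^1$. The equation then shows that $u_{tt}$ is continuous, so $u\in C^2(\Omega_\alpha)$.

Every point $P=(x_0,t_0)\in\partial\Omega_\alpha$ has a local barrier $w$ independent of $n$. By this we mean that $w(P)=0$, $w>0$ at the other nearby points of $\overline\Omega_\alpha$, and $(L_2+n^{-1}\Delta_x)w\le-1$. For $t_0>0$ the usual exterior ball barrier works, since the operators are uniformly elliptic near $P$. For $t_0=0$, put $k_0=1+\sup|b|$ and $\phi(t)=1-\mathrm e^{-k_0t}$. Then
$$\phi''+b\phi'\le-k_0\mathrm e^{-k_0\alpha}\qquad(0\le t\le\alpha),\tag{17}$$
and $w=|x-x_0|^2+K\phi(t)$ works for large $K$.

For $P\notin\Sigma$ put $A_-=A_+=\Phi(P)$. For $P\in\Sigma$ let $A_-$ and $A_+$ be the lower and upper limits found in (ii) and (iii); note that $A_-\le f(P)\le A_+$. Given $\varepsilon>0$, there is a neighbourhood of $P$ in which $A_--\varepsilon\le\Phi_n\le A_++\varepsilon$ for all large $n$. Comparison gives, near $P$,
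$$A_--\varepsilon-C_\varepsilon w\le u_n\le A_++\varepsilon+C_\varepsilon w,$$
with $C_\varepsilon$ independent of $n$. Hence all limit values of $u$ at $P$ from $\Omega_\alpha$ lie in $[A_-,A_+]$.

Joining the two parts, we obtain a solution of Problem 2 that satisfies (6) and assertion 2.

## 4 Uniqueness of the solution of Problems 1 and 2

Let $u$ solve Problem 2 with $f=0$. The parabolic maximum principle gives $u=0$ for $t<0$, and continuity gives $u=0$ on $S$. The elliptic maximum principle does not apply directly, because nothing is prescribed on $\Sigma$. We show that the diffusion associated with $L_2$ does not exit through $\Sigma$.

Fix $(x,t)\in\Omega_\alpha$, and let $B$ be a one-dimensional Brownian motion independent of $W$. Put $\mathsf t_r=t+\sqrt2B_r$, and let $\zeta$ be its exit time from $(0,\alpha)$. For $r\le\zeta$ define
$$\mathsf x_r=x+\int_0^ra(\mathsf x_v,\mathsf t_v)\,dv+\int_0^r\sqrt{2p(\mathsf t_v)}\,dW_v.$$

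Condition on $B$. On $[0,\zeta/2]$ the function $p(\mathsf t_r)$ has a positive lower bound, so $\mathsf x_{\zeta/2}$ has a density by Girsanov's theorem.

Condition also on the increments of $W$ after $\zeta/2$, which are independent of $\mathsf x_{\zeta/2}$. By Gronwall's inequality, applied backwards in time, the map $\mathsf x_{\zeta/2}\mapsto\mathsf x_\zeta$ has a Lipschitz inverse. The preimage of $\partial D$ therefore has Lebesgue measure zero. Hence
$$\mathbf P(\mathsf x_\zeta\in\partial D)=0.\tag{18}$$

Fix $R>0$. Girsanov's theorem gives an equivalent measure $\mathbf Q$ under which $\mathsf t_r$ has drift $b(\mathsf x_r,\mathsf t_r)$ up to time $\zeta\wedge R$. Up to this time the pair $(\mathsf x,\mathsf t)$ has generator $L_2-c$, and (18) remains true under $\mathbf Q$. Itô's formula for $\phi(\mathsf t_r)$ and (17) give $\mathbf E_{\mathbf Q}(\zeta\wedge R)\le C$, with $C$ independent of $R$.

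Let $\sigma\le\zeta$ be the exit time of the pair from $\Omega_\alpha$. An exit through $\Sigma$ would require $\sigma=\zeta$ and $\mathsf x_\zeta\in\partial D$, so it has probability zero. Thus $u(\mathsf x_r,\mathsf t_r)\to0$ as $r\uparrow\sigma$. Before time $\sigma\wedge R$, the process
$$u(\mathsf x_r,\mathsf t_r)\exp\int_0^rc(\mathsf x_v,\mathsf t_v)\,dv$$
is a bounded local $\mathbf Q$-martingale. Consequently
$$|u(x,t)|\le\sup|u|\cdot\mathbf Q(\sigma>R)\le C R^{-1}\sup|u|.$$
Letting $R\to\infty$ gives $u=0$. Assertions 1 and 2 are proved.

A solution of Problem 1 also solves Problem 2, so it is unique. It exists exactly when the solution of Problem 2 tends to $f$ at every point of $\Sigma$. By assertion 2, this is condition (7). The measures $\delta_{(y,0)}-\omega_y$ are linearly independent, since no $\omega_y$ charges $\Sigma$. This proves assertion 3.

Finally, if $I(y)<\infty$, then $f=t$ violates (7), because $\int t\,d\omega_y<0$. This gives assertion 4 and completes the proof of the Theorem. ∎

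It remains to derive the special cases.

**Proof of Corollary 1.** Decreasing $\lambda$ if necessary, assume that it is also a Hölder exponent of $d$ in $t$. With $\mu_y=d(y,0)\cdot\nu(y)$ we have
$$z_y(s)=\frac{\mu_ys+O(s^{1+\lambda})}{\sqrt{2G(s)}}.$$
If $\mu<0$, then $Z_y=1$ near $s=0$, so $I(y)=\infty$ for all $y$.

Let $\mu>0$, and put $Z^0=\max(1,\mu s/\sqrt{2G})$. Condition (8) is equivalent to $\int_0F(Z^0)\,dG/G=\infty$. If $\mu_y<\mu$, then $Z_y\le Z^0$ near zero, so (8) implies $I(y)=\infty$.

Now let $\mu_y=\mu$. The functions $G(r)$ and $r(1-Cr^\lambda)$ increase for small $r$. After decreasing $s_0$, (4) therefore gives $Z_y=Z^0(1+O(s^\lambda))$. Where $(Z^0)^2\le s^{-\lambda}$, we have $F(Z_y)\asymp F(Z^0)$. On the remaining set, $2G<\mu^2s^{2+\lambda}$, so
$$\min(Z_y,Z^0)\ge C^{-1}G^{-\varepsilon},\qquad\varepsilon=\frac12-\frac1{2+\lambda}>0.$$
Both integrals over that set converge. Thus $I(y)=\infty$ is equivalent to (8), and the criterion follows.

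For $g=|t|^k$ we have $s/\sqrt G\asymp s^{(1-k)/2}$, so (8) holds exactly when $k\le1$. For $g=\varkappa|t|/\ln\ln(1/|t|)$, put $L=\ln(1/s)$. Integration by parts gives
$$G(s)=\frac{\varkappa s^2}{2\ln L}\Big(1+O\Big(\frac1{L\ln L}\Big)\Big).$$
The integrand in (8) is then comparable to $s^{-1}L^{-\mu^2/(2\varkappa)}\sqrt{\ln L}$. Its integral diverges exactly when $\mu^2\le2\varkappa$. ∎

**Proof of Corollary 2.** Put $h(s)=\rho(\gamma_y(s))$. If $h\le0$ along a sequence $s\downarrow0$, then $I(y)=\infty$ for every $g$, by the first paragraph of the proof of Lemma 3.

Otherwise we may assume $h>0$ on $(0,s_0]$. Choose
$$g(-s)=\Big(\min_{s\le r\le s_0}h(r)\Big)^4\qquad(0\le s\le s_0),$$
and continue it by a constant. Then $G\le h^4$, so $z_y\ge C^{-1}G^{-1/4}$. By (4), $Z_y\ge C^{-1}G^{-1/4}$ as well, and $I(y)<\infty$.

If $d\cdot\nu\le0$ on $\Gamma_\beta$, then $h'\le Ch$ wherever $h$ is positive and small. Since $h(0)=0$, Gronwall's inequality gives $h\le0$ near zero. ∎

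In particular, for $d\equiv0$ Problem 1 is uniquely solvable for all admissible $p,g$ and all continuous data.
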